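\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inter}{int}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Nearly time-optimal feedback and the cost of a rate bound]
{Nearly time-optimal feedback for controllable linear systems, and the sharp cost of a rate bound for oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study feedback steering to zero of a controllable linear system whose control set is a convex compact neighborhood of zero.
We construct a feedback which is real-analytic on the whole null-controllable region minus the origin, and whose motion time exceeds the minimum time $\tau$ by at most $\eps\min\{1,\tau\}$, for any prescribed $\eps>0$.
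For oscillators with distinct frequencies we then add a rate bound $|\dot u|\le\Lambda(\tau)$, where $\Lambda$ is nondecreasing and $\Lambda(0)$ is large.
Up to an additive constant and an arbitrarily small relative error, the least worst-case loss of time is $\frac{\omega^2}{6}\int_0^\tau\Lambda^{-2}$, where $\omega$ is the highest frequency. A continuous feedback attains it.
\end{abstract}

\maketitle

\section{Introduction}

The time-optimal feedback for one linear oscillator is explicit, but it is discontinuous, and for several oscillators with a common control no general explicit form is known.
Ovseevich and Fedorov \cite{OF,FO} designed a discontinuous three-stage feedback whose motion time $T(x)$ satisfies $\tau(x)/T(x)\to1$ as $x\to\infty$, where $\tau(x)$ is the minimum time. They assume that the frequencies are rationally independent.

We strengthen this result in two ways, with different feedbacks.
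First, the error $o(\tau)$ is replaced by $\eps\min\{1,\tau\}$ at every state which can be steered to zero, and the feedback is real-analytic outside the origin. This holds for every controllable linear system whose control set is a convex compact neighborhood of zero. Resonances, Jordan blocks, unstable modes and several inputs are all allowed (Theorem~\ref{th1}).

Second, for oscillators with distinct frequencies we find how fast a nearly optimal control has to vary. Under a bound $|\dot u|\le\Lambda(\tau)$, with $\Lambda$ nondecreasing and $\Lambda(0)$ large, we determine the worst-case loss of time with its sharp constant, up to an additive error (Theorem~\ref{th2}). In particular, the loss can be kept bounded exactly when $\int_0^\infty\Lambda^{-2}<\infty$.

\section{The problem statement}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in U\subset\R^m .
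\end{equation}
Throughout, $(A,B)$ is controllable, $U$ is convex and compact, and $0\in\inter U$. The main example is the system of oscillators
\begin{equation}\label{osc}
\ddot x_i+\omega_i^2x_i=u,\qquad |u|\le1,\qquad 0<\omega_1<\dots<\omega_N=\omega .
\end{equation}
Here $n=2N$, and we use the coordinates $(\omega_ix_i,\dot x_i)$, in which $A^*=-A$.

To a momentum $p\in\R^n$ we attach the switching function $\psi_p(s)=-B^*e^{-A^*s}p$. Its zeros are isolated if $p\ne0$. A control $u(s)$ brings $x$ to zero at time $T$ if and only if
\begin{equation}\label{moment}
(p,x)=\int_0^T(\psi_p(s),u(s))\,ds\quad\text{for all }p .
\end{equation}
So the set $\D(T)=\{\tau\le T\}$ is a convex body with the support function
\begin{equation}\label{supp}
H_{\D(T)}(p)=\int_0^Th_U(\psi_p(s))\,ds,\qquad h_U(y)=\max_{u\in U}(y,u).
\end{equation}
For $p\neq0$ this function is continuous and strictly increasing in $T$. Hence $\inter\D(T)=\{\tau<T\}$, the null-controllable region $\D=\bigcup_T\D(T)$ is open, and $\tau$ is continuous on it.

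We look for a feedback $u(x)$ on $\D$ which defines a unique classical motion and makes $T(x)-\tau(x)$ small. For system \eqref{osc} we also impose the \emph{rate bound}: along the motion, $u$ is absolutely continuous in time and
\begin{equation}\label{rate}
|\dot u(t)|\le\Lambda\big(\tau(x(t))\big)\quad\text{almost everywhere},
\end{equation}
where $\Lambda:[0,\infty)\to(0,\infty)$ is nondecreasing.

The closest earlier work is \cite{OF,FO}. For resonant frequencies, \cite{FO} gives only a bounded ratio $T/\tau$.
For nonlinear systems, Ancona and Bressan \cite{AB} construct a discontinuous feedback which brings the states with bounded $\tau$ into an $\eps$-ball within time $\tau+\eps$.
Bounded feedbacks which are smooth outside the origin and reach it in finite time come from Korobov's controllability function \cite{K,KS}, which can be made equal to the motion time \cite{CKS}; a recent approach through optimal control is given in \cite{WCM}.
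Feedbacks with bounded time derivatives are built in \cite{KSk,LCC}.
As far as we know, the motion times in \cite{K,KS,CKS,WCM,KSk,LCC} have not been shown to be close to the minimum.

\section{The proposed method}

We follow \cite{OF} in taking the momentum from an approximation of $\D(T)$, and \cite{K,KS} in defining the time to go by an implicit equation. We do not pass to the limit shape of $\D(T)$. Instead we smooth the integrand of \eqref{supp}, by an amount which depends on the remaining time $T-s$. Any function $\Phi(T,p)=\int_0^Tf(T-s,e^{-A^*s}p)\,ds$ obtained in this way satisfies
\begin{equation}\label{HJ}
\Phi_T+(\Phi_p,A^*p)=f(T,p),
\end{equation}
where subscripts denote derivatives. To see this, differentiate the identity $\Phi(T+t,e^{A^*t}p)=\int_{-t}^Tf(T-s,e^{-A^*s}p)\,ds$ at $t=0$.

In Section~\ref{analytic} the smoothing is a logarithmic Laplace transform, the conjugate of the entropic barrier of \cite{BE}. One formula then serves in all of $\D$.
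Under the rate bound we use three zones, as in \cite{OF}. At high energy we average the integrand over short time shifts. This amounts to replacing the control segment by a smooth convex body, a device known in the open-loop problem \cite{Ki,ST}; the components of the control that do not exist are then dropped. The terminal feedback is of Korobov's type, and the middle zone joins the two.

We write $a\ll b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ depending only on $A$, $B$, $U$. We need a standard quantitative form of observability.

\begin{lemma}\label{obs}
{\rm A)} For $0<T\le1$,
\[
T^{n-1}|p|\ll\sum_{j<n}T^j|\psi_p^{(j)}(0)|\ll\frac1T\int_0^T|\psi_p(\pm s)|\,ds .
\]
{\rm B)} For system \eqref{osc}, $\int_I|\psi_p|^{-1/n}ds\ll1$ if $|p|=1$ and $I$ is an interval of length $1$.
\end{lemma}

\begin{proof}
A) The first inequality is the Kalman rank condition. The function $\sigma\mapsto\psi_p(\pm T\sigma)$ solves the linear equation of order $n$ whose characteristic polynomial is that of $\mp TA$. The $L^1(0,1)$-norm of a solution is a continuous positive function of $T\in[0,1]$ and of the Cauchy data on the unit sphere. Compactness gives the second inequality.

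B) Since $e^{As}$ is orthogonal, $\sum_{j<n}|\psi_p^{(j)}(s)|\gg1$ for all $s$, and the derivatives up to order $n$ are $O(1)$. So $I$ splits into $O(1)$ intervals, on each of which $|\psi_p^{(j)}|\gg1$ for some $j<n$. Recall the sublevel estimate: if $|f^{(j)}|\ge1$ on an interval and $j\ge1$, then $\{|f|\le\eta\}$ has measure at most $C_j\eta^{1/j}$ there. Thus $\{s\in I:|\psi_p|\le\eta\}$ has measure $O(\eta^{1/(n-1)})$, which implies the claim.
\end{proof}

\section{The analytic feedback}\label{analytic}

\subsection{Smoothing of the support function}

Since $0\in\inter U$, the function $y\mapsto\int_Ue^{(y,u)}du$ attains its minimum at some $y_0$. Let $\nu$ be the probability measure on $U$ with density proportional to $e^{(y_0,u)}$. Its mean is zero. Put
\[
\varphi(y)=\log\int_Ue^{(y,u)}\,d\nu(u).
\]
This function is real-analytic. Its gradient and Hessian are the mean and the covariance of the measure $e^{(y,u)-\varphi(y)}d\nu$. So $\nabla\varphi\in U$, the Hessian is positive definite, $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

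\begin{lemma}\label{phi}
{\rm A)} For $y\ne0$, the difference $h_U(\lambda y)-\varphi(\lambda y)$ increases from $0$ to $\infty$ as $\lambda$ goes from $0$ to $\infty$.

{\rm B)} There is $c_0\ge0$ such that $\varphi(y)\ge(1-\theta)h_U(y)-m\log(1/\theta)-c_0$ for all $y$ and all $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
The difference in A) equals $-\log\int e^{\lambda((y,u)-h_U(y))}d\nu$, and $(y,u)<h_U(y)$ almost everywhere. For B), let $e^{c_0}$ be the ratio of the largest and the smallest values of the density of $\nu$, and take $u_*\in U$ with $(y,u_*)=h_U(y)$. Restricting the integral to $(1-\theta)u_*+\theta U$ gives
\[
e^{\varphi(y)}\ge\theta^me^{-c_0}e^{(1-\theta)h_U(y)}e^{\varphi(\theta y)} .
\]
It remains to note that $\varphi\ge0$.
\end{proof}

Fix a parameter $\alpha>0$. Put $a(r)=\alpha(1+r)^{-3}$, $g(r,y)=a(r)\varphi(y/a(r))$, and
\begin{equation}\label{GJ}
G(T,p)=\int_0^Tg(T-s,\psi_p(s))\,ds,\qquad J(T,x)=\sup_p\,[(p,x)-G(T,p)] .
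\end{equation}
The function $G$ is real-analytic for $T>0$, and $G_{pp}$ is positive definite by controllability. With $z=y/a(r)$, strict convexity of $\varphi$ gives
\[
g_r(r,y)=a'(r)\,[\varphi(z)-(z,\nabla\varphi(z))]>0\qquad(y\ne0).
\]
Therefore
\begin{equation}\label{GT}
G_T=g(0,\psi_p(T))+\int_0^Tg_r(T-s,\psi_p(s))\,ds>0\qquad(p\ne0).
\end{equation}

Let $x\in\D\setminus\{0\}$ and $T>\tau(x)$. Then $x\in\inter\D(T)$, and Lemma~\ref{phi}B with a small constant $\theta$ shows that $(p,x)-G(T,p)\to-\infty$ as $|p|\to\infty$. So the supremum in \eqref{GJ} is attained at the unique root $p=p(T,x)$ of $G_p(T,p)=x$. The root is nonzero because $G_p(T,0)=0$. By the implicit function theorem, $p$ and $J$ are real-analytic in $(T,x)$, and
\begin{equation}\label{dJ}
J_x=p,\qquad J_T=-G_T<0 .
\end{equation}

\subsection{Comparison with the minimum time}

\begin{lemma}\label{theta}
There is $c=c(A,B,U)>0$ such that for $0<\alpha\le c$ and $x\in\D\setminus\{0\}$ the equation $J(T,x)=1$ has a unique root $T=\Theta(x)>\tau(x)$. It is real-analytic in $x$, and
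\begin{equation}\label{gap}
\Theta(x)-\tau(x)\le\exp\Big(-\frac{c}{\alpha\tau_*}\Big)\le\frac{\alpha}{c}\,\tau_*,\qquad \tau_*=\min\{1,\tau(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau(x)$. Since $x\in\partial\D(\tau)$, there is $p\ne0$ with $(p,x)=H_{\D(\tau)}(p)$. For every $\lambda>0$,
\[
\lim_{T\downarrow\tau}J(T,x)\ge H_{\D(\tau)}(\lambda p)-G(\tau,\lambda p).
\]
By Lemma~\ref{phi}A and monotone convergence, the right-hand side tends to infinity with $\lambda$. So $J(T,x)\to\infty$ as $T\downarrow\tau$.

Now let $T=\tau+\Delta$ with $0<\Delta\le1$. Take any $p$ and put $q=e^{-A^*T}p$, so that $\psi_p(T-r)=\psi_q(-r)$. We have $|y|\ll h_U(y)\ll|y|$. Together with Lemma~\ref{obs}A this gives
\[
h_U(\psi_q(-r))\ll e^{\|A\|r}|q|,\qquad \int_0^\Delta h_U(\psi_q(-r))\,dr\gg\Delta^n|q| .
\]
Put $\theta(r)=c_1\Delta^ne^{-(\|A\|+1)r}$. If $c_1=c_1(A,B,U)\in(0,1)$ is small, then
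\[
\int_0^T\theta(T-s)\,h_U(\psi_p(s))\,ds\le\int_\tau^Th_U(\psi_p(s))\,ds .
\]
Apply Lemma~\ref{phi}B with $\theta=\theta(T-s)$ under the integral defining $G$. We get
\[
G(T,p)\ge H_{\D(\tau)}(p)-\int_0^Ta(r)\Big(m\log\frac1{\theta(r)}+c_0\Big)dr .
\]
Here $H_{\D(\tau)}(p)\ge(p,x)$ and $\int_0^T(1+r)a(r)\,dr\le\alpha\min\{1,T\}$. Hence, for some $C_1=C_1(A,B,U)$,
\[
J(T,x)\le C_1\alpha\min\{1,T\}\big(1+\log(1/\Delta)\big).
\]
Choose $c=1/(4C_1)$ and $\Delta=\exp(-c/(\alpha\tau_*))$. Then $\Delta\le\alpha\tau_*/c\le\tau_*$, so that $\min\{1,T\}\le2\tau_*$ and $J(T,x)\le2C_1(\alpha+c)\le1$. Thus there is a root in $(\tau,\tau+\Delta]$. It is unique and analytic by \eqref{dJ}.
\end{proof}

\subsection{Motion under the feedback}\label{motion}

Put $u(0)=0$. For $x\in\D\setminus\{0\}$, with $\Theta=\Theta(x)$ and $p=p(\Theta,x)$, put
\begin{equation}\label{fb}
u(x)=\int_0^1\nabla\varphi(\lambda z)\,d\lambda,\qquad z=-\frac{B^*p}{a(\Theta)} .
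\end{equation}
For $U=[-1,1]$ this reads $u=z^{-1}\log(z^{-1}\sinh z)$, a smoothed version of $\sign z$. The feedback is real-analytic on $\D\setminus\{0\}$, and its values lie in $U$ by convexity.

Since $(z,u)=\varphi(z)$, we have $(p,Bu)=-g(\Theta,-B^*p)$. Identity \eqref{HJ} and the relation $x=G_p$ give $(p,Ax)=g(\Theta,-B^*p)-G_T$. So $(p,\dot x)=-G_T$. Differentiating $J(\Theta,x)=1$ and using \eqref{GT} and \eqref{dJ}, we obtain
\[
\dot\Theta=-1 .
\]
By \eqref{gap}, $\tau<\Theta\le2\tau$. So the motion from $x$ stays in the compact set $\D(\Theta(x))\subset\D$ and reaches zero exactly at time $\Theta(x)$. It cannot leave zero afterwards, because $\Theta$ tends to $0$ at the origin and decreases along the motion elsewhere.

\section{Rate-bounded control in the high energy zone}\label{high}

In Sections~\ref{high}--\ref{lower} we consider system \eqref{osc}. Thus $\psi_p(s)=-(B,e^{As}p)$ and $\psi_p'=\psi_{Ap}$.

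\subsection{Choice of parameters}

Since $|\psi_p|$ is almost periodic, the mean
\[
H_\Omega(p)=\lim_{\ell\to\infty}\frac1\ell\int_0^\ell|\psi_p(s)|\,ds
\]
exists and is a norm invariant under $e^{As}$. By equicontinuity, the convergence is uniform for $|p|=1$. This is the support function of the limit body $\Omega=\lim\D(T)/T$ used in \cite{OF}. In particular, $\D=\R^n$, and $\tau(x)$ is comparable to $|x|$ for large $x$.

A trigonometric sum $f$ with frequencies in $[-\omega,\omega]$ satisfies the classical interpolation formula \cite[Ch.~11]{Bo}
\[
f'(s)=\frac{4\omega}{\pi^2}\sum_{j\in\mathbb Z}\frac{(-1)^j}{(2j+1)^2}\,f\Big(s+\frac{(2j+1)\pi}{2\omega}\Big).
\]
The absolute values of the coefficients add up to $\omega$. Taking means, we get Bernstein's inequality in the form
\begin{equation}\label{bern}
H_\Omega(Ap)\le\omega H_\Omega(p).
\end{equation}

Let $\eps>0$ be small in terms of the frequencies. Implied constants will not depend on $\eps$ or $\Lambda$. Fix $\ell\ge1/\eps$ such that for all $p$ and all intervals $I$ of length $\ell$
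\begin{equation}\label{mean}
\Big|\frac1\ell\int_I|\psi_p|\,ds-H_\Omega(p)\Big|\le\eps|p| .
\end{equation}
Fix a smooth even probability density $k$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $k(0)\le(1+\eps)/2$. Then
\begin{equation}\label{kern}
\int|k'(\sigma)|\,d\sigma\le1+\eps,\qquad\int\sigma^2k(\sigma)\,d\sigma\le\frac13 .
\end{equation}
Put $\delta_0=\eps/\ell$, and assume that $\Lambda(0)\ge1/\delta_0$. One switching of our control will last about $2\delta(r)$, where $r$ is the time to go and $\delta$ is the following regularization of $1/\Lambda$.

\begin{lemma}\label{delta}
There is a nonincreasing Lipschitz function $\delta\ge1/\Lambda$ on $[0,\infty)$, equal to $\delta_0$ on $[0,\ell]$, such that for all $T>0$
\[
|\delta'|\le n\delta_0\delta,\qquad\sum_{j\ge0}\,\sup_{[j,j+1]}|(\delta^{1/n})'|\le3,\qquad\int_0^T\delta^2\le1+\int_0^T\Lambda^{-2}.
\]
\end{lemma}

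\begin{proof}
Let $\mu=\delta_0$ on $(-\infty,\ell]$ and $\mu=1/\Lambda$ on $(\ell,\infty)$. Put $\delta=w^n$, where
\[
w(r)=\int_0^\infty\mu(r-s)^{1/n}\,\delta_0e^{-\delta_0s}\,ds .
\]
Then $w$ is nonincreasing, $\mu^{1/n}\le w\le1$, and $w'=\delta_0(\mu^{1/n}-w)$. So $|w'|\le\delta_0w$, $\int|w'|\le1$, and the variation of $w'$ is at most $2$. This proves the first two bounds. The third follows from Jensen's inequality, since $\int_0^T\mu(r-s)^2dr\le(s+\ell)\delta_0^2+\int_0^T\Lambda^{-2}$.
\end{proof}

\subsection{The averaged sign}

For a number $\delta\in(0,\eps]$ and $q\neq 0$, put
\[
\beta(q)=\big((B,q)^2+\eps^2\delta^4|q|^2\big)^{1/2},\qquad v(q)=-(B,q)/\beta(q).
\]
With $q_\sigma=e^{A\sigma\delta}p$, define
\begin{gather*}
F_\delta(p)=\int k(\sigma)\beta(q_\sigma)\,d\sigma,\qquad V_\delta(p)=\int k(\sigma)v(q_\sigma)\,d\sigma,\\
W_\delta(p)=\delta\int\sigma k(\sigma)\beta(q_\sigma)\,d\sigma .
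\end{gather*}
The smooth norm $F$ replaces the integrand of \eqref{supp}, and $V$ will be the control. The vector $d=\nabla F+BV$ measures the mismatch between them, and
\[
L=(p,d)=F-\psi_p(0)V
\]
will govern the loss of time. The function $W$ removes the oscillating part of $L$.

\begin{lemma}\label{sign}
Let $|p|=1$. Then:

{\rm A)} $F=|\psi_p(0)|+O(\delta)$, $\;|\nabla F|+|\partial_\delta F|\ll1$, $\;|d|\ll\delta$, $\;|\partial_\delta\nabla F|\ll(\delta+|\psi_p(0)|)^{-1}$.

{\rm B)} $|V|\le1$, $\;|(\nabla V,Ap)|\le(1+\eps)/\delta$, $\;|\nabla V|\ll\eps^{-1}\delta^{-2}$, $\;|\partial_\delta V|\ll1/\delta$.

{\rm C)} $|W|\ll\delta^2$, $\;|\nabla W|+|\partial_\delta W|\ll\delta$, and
\[
-O(\delta^2)\le L\le(\nabla W,Ap)+\tfrac16\delta^2|\psi_p''(0)|+O(\eps\delta^2).
\]
\end{lemma}

\begin{proof}
On the unit sphere $\beta\ge\eps\delta^2$ and $\beta=|(B,q)|+O(\eps\delta^2)$. Differentiation gives
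\begin{gather*}
\nabla\beta=-Bv+O(\eps\delta^2),\qquad|\nabla^2\beta|+|\nabla v|\ll1/\beta,\\
|\partial_\delta\beta|\ll\eps\delta,\qquad|\partial_\delta\nabla\beta|+|\partial_\delta v|\ll\eps\delta/\beta\le1/\delta .
\end{gather*}
Since $e^{A\sigma\delta}=1+O(\delta)$ and $\int\sigma k=0$, these formulas yield the bounds for $F$, $\nabla F$, $\partial_\delta F$, $d$, $V$, $\nabla V$, $W$, $\nabla W$ and $\partial_\delta W$.

In the variable $s=\sigma\delta$ the kernel becomes $k(s/\delta)/\delta$. By \eqref{kern}, its $\delta$-derivative has $L^1$-norm at most $3/\delta$. Hence $|\partial_\delta\nabla F|+|\partial_\delta V|\ll1/\delta$. If $|\psi_p(0)|$ exceeds a large constant times $\delta$, then $\beta(q_\sigma)\ge|\psi_p(0)|/2$ for $|\sigma|\le1$, and differentiation at fixed $\sigma$ gives $|\partial_\delta\nabla F|\ll1/|\psi_p(0)|$. This completes A). Integration by parts gives $(\nabla V,Ap)=-\delta^{-1}\int k'(\sigma)v(q_\sigma)\,d\sigma$, which completes B).

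For the lower bound on $L$, note that $F\ge|\int k(\sigma)\psi_p(\sigma\delta)\,d\sigma|=|\psi_p(0)|+O(\delta^2)$. For the upper bound, $\beta(q_\sigma)=\psi_p(\sigma\delta)v(q_\sigma)+O(\eps\delta^2)$, so that
\[
L=\int k(\sigma)\,[\psi_p(\sigma\delta)-\psi_p(0)]\,v(q_\sigma)\,d\sigma+O(\eps\delta^2).
\]
By Taylor's formula, the bracket equals $\sigma\delta\,\psi_p'(\sigma\delta)-\frac12\sigma^2\delta^2\psi_p''(0)+O(\delta^3)$. The first term contributes exactly $(\nabla W,Ap)$, because $\frac{d}{ds}\beta(e^{As}p)=v(e^{As}p)\psi_p'(s)$. The second contributes at most $\frac16\delta^2|\psi_p''(0)|$, by \eqref{kern}.
\end{proof}

\subsection{Coordinates in the high energy zone}

Let $\chi(r)=\min\{1,r/\ell\}$. For $T\ge\ell$, let $K(T)$ be the convex body with the support function
\begin{equation}\label{H}
H(T,p)=\ell^2|p|+\int_0^T\chi(T-s)\,F_{\delta(T-s)}(e^{As}p)\,ds .
\end{equation}
The substitution $r=T-s$ shows that $H$ and $H_p$ are continuously differentiable for $p\ne0$.

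\begin{lemma}\label{body}
Let $|p|=1$ and $T\ge\ell$. Then $H_T=H_\Omega(p)+O(\eps)$, $|H_{pT}|\ll1$, and $H_{pp}\ge\ell^2$ on $p^\perp$. Moreover, $K(T)\supset\D(T)$.
\end{lemma}

\begin{proof}
The bound on $H_{pp}$ comes from the term $\ell^2|p|$, since $F$ is convex. Next,
\[
H_T=\int_0^T\big[\chi'(r)F_{\delta(r)}+\chi(r)\delta'(r)\,\partial_\delta F_{\delta(r)}\big](e^{A(T-r)}p)\,dr .
\]
By Lemma~\ref{sign}A this equals $\ell^{-1}\int_{T-\ell}^T|\psi_p|\,ds+O(\delta_0)$, and \eqref{mean} applies. Differentiating in $p$, we find
\[
|H_{pT}|\ll1+\int_0^T\frac{|\delta'(r)|\,dr}{\delta(r)+|\psi_p(T-r)|}
\ll1+\int_0^T\frac{|(\delta^{1/n})'(r)|\,dr}{|\psi_p(T-r)|^{1/n}}\ll1 ,
\]
by Lemmas~\ref{obs}B and \ref{delta}. Finally,
\[
H\ge\ell^2-O(\ell)+\int k(\sigma)\int_0^T|\psi_p(s+\sigma\delta(T-s))|\,ds\,d\sigma .
\]
Take $s+\sigma\delta(T-s)$ as a new variable. Since $\delta\le\delta_0$ and $\int|\delta'|\le\delta_0$, the inner integral equals $H_{\D(T)}(p)+O(\delta_0)$. As $\ell$ is large, $H\ge H_{\D(T)}$.
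\end{proof}

The \emph{high energy zone} is the complement of $\inter K(\ell)$. By Lemma~\ref{body}, the map $p\mapsto H_p(T,p)$ is a diffeomorphism of the unit sphere onto $\partial K(T)$. Also $(p,H_{pT})=H_T\gg1$, so the bodies $K(T)$ are strictly nested and exhaust $\R^n$. Thus
\[
x=H_p(\Theta,p),\qquad\Theta\ge\ell,\quad|p|=1,
\]
defines $C^1$ coordinates $(\Theta,p)$ in the zone. From now on $\Theta$ denotes this coordinate. Since $x\notin\inter\D(\Theta)$, we have $\Theta(x)\le\tau(x)$. The control in the zone is
\begin{equation}\label{fb2}
u(x)=V_{\delta(\Theta)}(p).
\end{equation}

\subsection{Rate and duration of the motion}

Identity \eqref{HJ} reads $H_T-(H_p,Ap)=F_{\delta(T)}(p)$; the term $\ell^2|p|$ contributes nothing, as $A^*=-A$. Its gradient in $p$ is $H_{pT}-H_{pp}Ap+Ax=\nabla F$. The equation of motion is $H_{pT}\dot\Theta+H_{pp}\dot p=Ax+BV$. Adding the two, we obtain
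\[
H_{pT}(\dot\Theta+1)+H_{pp}(\dot p-Ap)=d .
\]
Take the scalar product with $p$, and then use that $\dot p-Ap\perp p$. By Lemmas~\ref{sign}A and \ref{body}, with $\delta=\delta(\Theta)$,
\begin{equation}\label{drift}
\dot\Theta+1=L/H_T=O(\delta),\qquad|\dot p-Ap|\ll\delta/\ell^2\le\eps^2\delta .
\end{equation}

\begin{lemma}\label{hz}
In the high energy zone, control \eqref{fb2} satisfies $|\dot u|\le(1+O(\eps))\Lambda(\tau(x))$ almost everywhere. It brings $x$ to $\partial K(\ell)$ in a time not exceeding
\[
\tau(x)+\Big(\frac{\omega^2}6+O(\eps)\Big)\int_0^{\tau(x)}\Lambda^{-2}+O(1).
\]
\end{lemma}

\begin{proof}
We have $\dot u=(\nabla V,Ap)+(\nabla V,\dot p-Ap)+\partial_\delta V\,\delta'\dot\Theta$. By Lemmas~\ref{delta} and \ref{sign}B and by \eqref{drift}, $|\dot u|\le(1+O(\eps))/\delta(\Theta)$. Moreover, $1/\delta(\Theta)\le\Lambda(\Theta)\le\Lambda(\tau(x))$.

Consider a time interval $I=[t_0,t_0+\ell]$ spent in the zone. Let $\bar p$ and $\bar\delta$ be the values of $p$ and $\delta$ at $t_0$. Since $\delta_0\ell=\eps$, Lemmas~\ref{delta}--\ref{body} and \eqref{drift} show that on $I$
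\begin{gather*}
\delta=(1+O(\eps))\bar\delta,\qquad p=e^{A(t-t_0)}\bar p+O(\eps),\\
H_T=(1+O(\eps))H_\Omega(\bar p),\qquad \frac{d}{dt}W_\delta(p)=(\nabla W,Ap)+O(\eps\bar\delta^2).
\end{gather*}
Integrate the upper bound of Lemma~\ref{sign}C over $I$. The increment of $W$ is $O(\bar\delta^2)=O(\eps\ell\bar\delta^2)$. By \eqref{mean} and \eqref{bern},
\[
\int_IL\,dt\le\frac{\bar\delta^2}6\int_0^\ell|\psi_{A^2\bar p}|\,ds+O(\eps\ell\bar\delta^2)
\le\Big(\frac{\omega^2}6H_\Omega(\bar p)+O(\eps)\Big)\ell\bar\delta^2 .
\]
With the lower bound on $L$, this also gives $\int_I|L|\,dt\ll\ell\bar\delta^2$. So replacing $H_T$ by $H_\Omega(\bar p)$ in $\int_IL/H_T\,dt$ causes an error $O(\eps\ell\bar\delta^2)$. We get
\[
\int_I(\dot\Theta+1)\,dt\le\Big(\frac{\omega^2}6+O(\eps)\Big)\ell\bar\delta^2
=\Big(\frac{\omega^2}6+O(\eps)\Big)\int_{\Theta(t_0+\ell)}^{\Theta(t_0)}\delta(r)^2\,dr .
\]
By \eqref{drift}, $\Theta$ reaches $\ell$ at a finite time $t_*$. Split $[0,t_*]$ into intervals of length $\ell$ and one shorter interval, which contributes $O(\ell\delta_0)=O(\eps)$. Summation gives
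\[
t_*\le\Theta(x)-\ell+\Big(\frac{\omega^2}6+O(\eps)\Big)\int_0^{\Theta(x)}\delta^2+O(\eps).
\]
It remains to use Lemma~\ref{delta} and the inequality $\Theta(x)\le\tau(x)$.
\end{proof}

\section{The feedback near the equilibrium}\label{terminal}

We use the weighted Gramian construction of \cite{KS}, with a weight which makes the control vanish on arrival (cf.\ \cite{KSk}). Let $f(r)=\kappa r^3$ with $\kappa>0$, and put
\[
Q(T)=\int_0^Tf(T-s)\,e^{-As}BB^*e^{-A^*s}\,ds,\qquad E=\{x:(Q(1)^{-1}x,x)\le1\}.
\]
We have $Q(0)=0$, and $Q'(T)$ is positive definite for $T>0$. So for $x\in E\setminus\{0\}$ the equation $(Q(\vartheta)^{-1}x,x)=1$ defines a smooth function $\vartheta(x)\in(0,1]$, and $\vartheta\to0$ if and only if $x\to0$. Put $u(0)=0$ and
\begin{equation}\label{fb3}
u(x)=\tfrac12f(\vartheta)\,\psi_p(0),\qquad p=Q(\vartheta)^{-1}x .
\end{equation}

\begin{lemma}\label{tz}
If $\kappa$ is small, then $E$ lies in the unit ball, and under control \eqref{fb3} we have $\dot\vartheta=-1$, $|u|\le\vartheta$ and $|\dot u|\le1$.
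\end{lemma}

\begin{proof}
The first claim is clear. By \eqref{HJ}, $Q'+AQ+QA^*=fBB^*$. Differentiating the equation for $\vartheta$, we get $(Q'p,p)\dot\vartheta=2(p,Ax+Bu)=-(Q'p,p)$. So $\dot\vartheta=-1$. Differentiating $x=Qp$ now gives $\dot p=-A^*p+\frac12fQ^{-1}BB^*p$, whence
\[
2\dot u=-f'\psi_p(0)+f\psi_p'(0)+\tfrac12f^2\,(Q^{-1}B,B)\,\psi_p(0).
\]
By Lemma~\ref{obs}A on $[0,\vartheta/2]$ and the Cauchy--Schwarz inequality, every $q$ satisfies
\[
(Q(\vartheta)q,q)\ge f(\vartheta/2)\int_0^{\vartheta/2}\psi_q^2\,ds\gg\kappa\vartheta^4\big(|\psi_q(0)|+\vartheta|\psi_q'(0)|\big)^2 .
\]
Therefore $(Q^{-1}B,B)=\max_{q\neq0}\psi_q(0)^2/(Qq,q)\ll\kappa^{-1}\vartheta^{-4}$. Since $(Qp,p)=1$, we also get $|\psi_p(0)|+\vartheta|\psi_p'(0)|\ll\kappa^{-1/2}\vartheta^{-2}$. Thus $|u|\ll\sqrt\kappa\,\vartheta$ and $|\dot u|\ll\sqrt\kappa$.
\end{proof}

\section{Matching of the controls}\label{match}

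Let $h_0$ and $h_1$ be the support functions of $E$ and $K(\ell)$. On the unit sphere $h_0\le1<h_1$, and both Hessians are positive definite on $p^\perp$. As in Section~\ref{high}, the formula
\[
x=(1-\lambda)x^0+\lambda x^1,\qquad x^i=\nabla h_i(p),\quad0\le\lambda\le1,\quad|p|=1,
\]
defines smooth coordinates $(\lambda,p)$ in the compact shell $K(\ell)\setminus\inter E$. The control is already defined at $x^0\in\partial E$ and $x^1\in\partial K(\ell)$. In the shell we put
\begin{equation}\label{fb4}
u(x)=(1-\lambda)u(x^0)+\lambda u(x^1).
\end{equation}
By linearity of the system,
\[
(h_1-h_0)(p)\,\dot\lambda=(p,\dot x)=(1-\lambda)\big(p,Ax^0+Bu(x^0)\big)+\lambda\big(p,Ax^1+Bu(x^1)\big).
\]
Both scalar products on the right are negative, since $p$ is the outer normal at $x^0$ and at $x^1$, where $\dot\vartheta<0$ and $\dot\Theta<0$ respectively. By compactness, the shell is crossed in bounded time and with bounded $|\dot u|$. These bounds depend on $\eps$ but not on $\Lambda$, because $\delta=\delta_0$ on $[0,\ell]$.

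Formulas \eqref{fb2}, \eqref{fb3} and \eqref{fb4} define a continuous feedback on $\R^n$ with $|u|\le1$, locally Lipschitz outside the origin. Each motion passes inward through the zones and stops at zero, which it cannot leave since $\dot\vartheta=-1$ nearby.

\section{Lower bounds}\label{lower}

Choose $p$ with $\psi_p(s)=\sin\omega s$. For $R>0$ put
\[
x_R=-\int_0^Re^{-As}B\,\sign(\sin\omega s)\,ds .
\]
Then $x_R\in\D(R)$ and $(p,x_R)=H_{\D(R)}(p)$, so $\tau(x_R)=R$.

\begin{lemma}\label{low}
{\rm A)} Let $\Lambda(0)\ge\omega$. If a control with $|u|\le1$ satisfies \eqref{rate} and brings $x_R$ to zero at time $T$, then
\[
T-R\ge\frac{\omega^2}6\Big(1-\frac{\omega^2}{20\Lambda(0)^2}\Big)\int_0^R\Lambda^{-2}-O(1).
\]
{\rm B)} If a feedback with $|u|\le1$ is continuous outside the origin, then its motion time satisfies $\liminf_{R\to\infty}(T(x_R)-R)>0$.
\end{lemma}

\begin{proof}
By \eqref{moment},
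\begin{equation}\label{loss}
\int_0^T\big(|\sin\omega t|-u(t)\sin\omega t\big)dt=\int_R^T|\sin\omega t|\,dt\le\frac2\pi(T-R)+\frac2\omega .
\end{equation}
The integrand on the left is nonnegative. Let $t_j=j\pi/\omega$, and consider the intervals $I_j=\{|t-t_j|\le\pi/(2\omega)\}$ contained in $[0,T]$. For $0\le\sigma\le\pi/(2\omega)$, the values of the integrand at $t_j\pm\sigma$ add up to at least
\begin{equation}\label{pair}
\big(2-|u(t_j+\sigma)-u(t_j-\sigma)|\big)\sin\omega\sigma .
\end{equation}

A) We have $\tau(x(t))\le T-t$. So $|\dot u|\le\Lambda_j=\Lambda(T-t_j+\pi/(2\omega))$ on $I_j$. Since $\sin z\ge z-z^3/6$ for $z\ge0$, the contribution of $I_j$ to \eqref{loss} is at least
\[
\int_0^{1/\Lambda_j}(2-2\Lambda_j\sigma)\sin\omega\sigma\,d\sigma\ge\frac{\omega}{3\Lambda_j^2}\Big(1-\frac{\omega^2}{20\Lambda_j^2}\Big).
\]
By monotonicity of $\Lambda$, we have $\sum_j\Lambda_j^{-2}\ge\frac\omega\pi\int_0^T\Lambda^{-2}-O(1)$. As $T\ge R$, the claim follows from \eqref{loss}.

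B) The norm $|x|$ changes with speed at most $|B|$. Put $b=1+2\pi|B|/\omega$. For large $R$, a motion from $x_R$ to zero meets the sphere $|x|=b$, and for the next $2\pi/\omega$ units of time it stays in the shell $1\le|x|\le2b$. This time interval contains some $I_j$. On it, $u(x(t))$ has a modulus of continuity independent of $R$. By \eqref{pair}, the left-hand side of \eqref{loss} is bounded below by a positive constant, while the middle term is at most $T-R$.
\end{proof}

\section{The final results}

Lemma~\ref{theta} and Section~\ref{motion} prove the first theorem.

\begin{theorem}\label{th1}
Let $(A,B)$ be controllable, and let $U$ be convex and compact with $0\in\inter U$. There is $c=c(A,B,U)>0$ such that for $0<\alpha\le c$ feedback \eqref{fb} has the following properties.
\begin{itemize}
\item[A)] It takes values in $U$ and is real-analytic on $\D\setminus\{0\}$.
\item[B)] The forward motion from each $x\in\D\setminus\{0\}$ is unique and reaches zero at a finite time $T(x)$, which is real-analytic in $x$.
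\item[C)] For all $x\in\D\setminus\{0\}$,
\[
0<T(x)-\tau(x)\le\exp\Big(-\frac{c}{\alpha\min\{1,\tau(x)\}}\Big)\le\frac\alpha c\min\{1,\tau(x)\}.
\]
\end{itemize}
\end{theorem}

For system \eqref{osc} this gives $\tau(x)/T(x)=1+O(e^{-c/\alpha}/|x|)$ as $x\to\infty$, with no condition on resonances, in place of the $1+o(1)$ of \cite{OF}. By Lemma~\ref{low}B, no feedback for \eqref{osc} which is continuous outside the origin has $T(x)-\tau(x)\to0$ as $x\to\infty$. In this class an arbitrarily small constant is therefore the best possible bound at infinity.

\begin{theorem}\label{th2}
Consider system \eqref{osc} with any distinct positive frequencies, the highest being $\omega$. For every $\eps>0$ there are constants $\Lambda_0$ and $C$, depending only on $\eps$ and the frequencies, such that the following holds for every nondecreasing $\Lambda:[0,\infty)\to[\Lambda_0,\infty)$.
\begin{itemize}
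\item[A)] There is a continuous feedback with $|u|\le1$, locally Lipschitz outside the origin, whose motions satisfy \eqref{rate} and bring every $x$ to zero in time
\[
T(x)\le\tau(x)+\Big(\frac{\omega^2}6+\eps\Big)\int_0^{\tau(x)}\frac{dr}{\Lambda(r)^2}+C .
\]
\item[B)] For every $R>0$ there is a state $x$ with $\tau(x)=R$ such that any control with $|u|\le1$ satisfying \eqref{rate}, feedback or not, needs time
\[
T\ge\tau(x)+\Big(\frac{\omega^2}6-\eps\Big)\int_0^{\tau(x)}\frac{dr}{\Lambda(r)^2}-C
\]
to bring $x$ to zero.
\end{itemize}
\end{theorem}

\begin{proof}
Part B) is Lemma~\ref{low}A. For A), carry out Sections~\ref{high}--\ref{match} with a small $\eps'$ in place of $\eps$ and with $\Lambda/(1+C_2\eps')$ in place of $\Lambda$, where $C_2$ is the implied constant in the rate estimate of Lemma~\ref{hz}. Take $\Lambda_0$ larger than $(1+C_2\eps')/\delta_0$ and larger than the bounds on $|\dot u|$ in Sections~\ref{terminal} and \ref{match}. Then \eqref{rate} holds in all three zones. The two inner zones take a bounded time, and Lemma~\ref{hz} gives the required estimate with the coefficient $\omega^2/6+O(\eps')$.
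\end{proof}

Take, say, $\eps=\omega^2/12$, and let $\Lambda\ge\Lambda_0$ be nondecreasing. By Theorem~\ref{th2}, an asymptotically optimal feedback satisfying \eqref{rate} exists if and only if $\Lambda$ is unbounded. One with $T-\tau$ bounded exists if and only if $\int_0^\infty\Lambda^{-2}<\infty$.

The evaluation of feedback \eqref{fb} reduces to a smooth strictly concave maximization in $\R^n$ and a monotone scalar equation. The gain in accuracy has a price: the integrals \eqref{GJ} and \eqref{H} run over an interval which grows with $\tau(x)$, whereas the high energy control of \cite{OF} depends only on the direction of $x$.

\end{document}
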